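\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\h}{^{\rm H}}
\newcommand{\ham}{d_{\rm H}}
\newcommand{\wh}{\widehat}
\newcommand{\mU}{\bm U}
\newcommand{\mW}{\bm W}
\newcommand{\mH}{\bm H}
\newcommand{\mJ}{\bm J}
\newcommand{\mD}{\bm\Delta}
\newcommand{\vrho}{\bm\rho}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\calM}{\mathcal M}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\calT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{Spurious Local Minima at Exponential Search Rank\\ in Low-rank Quantum State Tomography\\ with Pauli Basis Measurements}
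\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank $n$-qubit state is often reconstructed by fitting a factorization $\mU\mU\h$ with $p$ columns to data from $K$ measurement settings with $M$ shots each. Qin, Jameson, Gong, Wakin and Zhu proved that if one parity is kept from each random Pauli setting, then with enough data every second-order critical point of the least-squares loss is accurate. They left open the case of Pauli basis measurements, where all outcome frequencies are fitted. We show that the guarantee fails there, and that neither more data nor exponentially many columns restore it. We first give a pure state on ten qubits whose rank-one loss has, in the infinite-data limit, a local minimizer orthogonal to the state. Next, for large $n$ and each $2\le p\le 2^{n/32}$, we construct a well-conditioned rank-two state with the following property. Under their protocol, for any allocation with $K\ge 32n2^n$ and $KM\ge4^n$, the loss has with high probability a local minimizer with Frobenius error at least $1/2$. With a smaller constant in place of $1/32$, the failure extends to maximum likelihood, to uniformly random bases, and to rank-two states that are exponentially close to pure. Conversely, for uniformly random bases and infinite data, $r+3\sqrt{r3^n}$ columns remove every spurious least-squares minimum for every rank-$r$ state.
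\end{abstract}

\section{Introduction}

Quantum state tomography (QST) estimates the $D\times D$ density matrix of an $n$-qubit system, $D=2^n$, from measurements on many copies. In a typical experiment, a measurement setting assigns a Pauli axis to each qubit and each shot returns $n$ bits. With $K$ settings and $M$ shots per setting, the experiment uses $N=KM$ copies. When the state has small rank $r$, it is natural to write the estimate as $\mU\mU\h$ with $\mU\in\C^{D\times p}$ and to fit $\mU$ by local search \cite{BM}. We call $p\ge r$ the \emph{search rank}. The factorization saves memory when $p\ll D$, but it makes the fitting problem nonconvex.

Qin, Jameson, Gong, Wakin and Zhu \cite{Qin} studied how the accuracy of this method depends on the allocation $(K,M)$. They draw $K$ random Pauli observables, measure each in a Pauli basis, and keep only the parity that estimates the observable. The resulting linear map has the restricted isometry property (RIP) \cite{Liu}. For $p=r$, $K\gtrsim Dr\log^6D$ and $M\lesssim K/n$, they deduce that with high probability every second-order critical point of the least-squares loss has Frobenius error $O(\sqrt{rD^2\log D/N})$ \cite[Theorem 4]{Qin}. Their simulations give smaller errors when all $D$ outcome frequencies of each setting are fitted. They expect their analysis to extend to these \emph{Pauli basis measurements}, note that the RIP is unavailable, and leave the extension open \cite[Section 5]{Qin}.

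In several other models without the RIP, a modest increase of the search rank is enough to remove bad local minima \cite{McRae25,Cris}. This suggests the following question.

\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering {\bf Question}: Are all local minima accurate under Pauli basis measurements,\\ if one is free to increase $K$, $M$ and the search rank $p$?}}
\end{center}

\paragraph{Main results}
The answer is negative until $p$ is exponential in $n$.

\begin{theorem}[informal version of Theorems \ref{thm:pure}--\ref{thm:upper}]
Consider factorized QST with Pauli basis measurements.
\begin{enumerate}
\item Under the protocol of \cite{Qin}, there is a pure state on ten qubits whose infinite-data least-squares loss with $p=1$ has a local minimizer orthogonal to the state.
\item Under the same protocol, for large $n$ and each $2\le p\le D^{1/32}$, there is a well-conditioned rank-two state whose least-squares loss has a local minimizer with error at least $1/2$. This holds with high probability for any $K\ge32nD$ and $KM\ge D^2$, with or without the unit trace constraint.
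\item Let $\gamma=10^{-5}$. For large $n$ and $2\le p\le D^\gamma$, this failure also occurs for maximum likelihood and for uniformly random bases, whenever $K\ge D^{1/40}$ and $KM\ge D^2$. The rank-two state can have an eigenvalue of at least $1-D^{-\gamma}$, and the error is then $\sqrt2-o(1)$.
\item For uniformly random bases and infinite data, the least-squares loss of a rank-$r$ state has no spurious second-order critical point once $p\ge r+3\sqrt{r3^n}$.
\end{enumerate}
\end{theorem}

For large $n$, the second item covers every allocation for which \cite{Qin} guarantees a small error. A single experiment can therefore yield only accurate local minima when its outcomes are reduced to parities, and an inaccurate one when they are kept in full.

The proofs use the fact that Pauli basis data see the entry $\rho_{xy}$ with a weight that decays exponentially in the Hamming distance between $x$ and $y$. We spread each vertex of a graph over a connected set of bit strings. This turns the fit into a positive semidefinite (PSD) matrix completion problem on that graph, which may be exponentially large. We choose an instance whose completions form a segment, with rank two at one end, rank $p$ at the other, and rank $p+2$ in between. A factor with $p$ columns cannot travel from one end to the other without raising the loss.

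\paragraph{Related works}
Landscape guarantees under the RIP go back to \cite{BNS}, and their sharp dependence on the search rank is studied in \cite{Zhang,MZ}. Beyond the RIP, there are positive results for Gaussian and sub-Gaussian rank-one measurements \cite{McRae25,McRae26} and for the squared stress in distance geometry \cite{Cris}. Kajisa \cite{Kajisa} studies a rank-one formulation of pure-state QST without the RIP, and factorized estimators for QST are developed in \cite{AB,QLKZ}. Estimators of other kinds have guarantees for Pauli basis data \cite{GKKT,GGHSS}.

The closest negative results give spurious critical points or local minima at large search rank for matrix sensing \cite{Zhang,BBJN} and semidefinite programs \cite{WW,OSV}, and at the true rank for matrix completion \cite{YZLS}. In those constructions the measurement operator, the cost matrix or the observation pattern is designed for the purpose. Here the measurements are the standard ones and only the state is ours to choose. To our knowledge, no search rank lower bound that grows with $n$ was known for them.

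Several ingredients are borrowed. The pure example is modeled on twisted states of Kuramoto oscillators \cite{WSG}. Superpositions of distant product states were used to hide coherence from nonadaptive single-qubit measurements in \cite{GHO}. Gram matrix gadgets are standard in rank-constrained completion \cite{ELV}, and one of our encodings imitates Kitaev's unary clock \cite{KSV}. The likelihood bound follows the Hellinger bracketing method \cite{WS}. The upper bound on $p$ averages the Hessian over rank-one directions, as in \cite{McRae25}.

\subsection{Notation}
Matrices and vectors are bold, and $\ip{\bm A}{\bm B}=\tr(\bm A\h\bm B)$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For $x,y\in\{0,1\}^n$, $|x\rangle$ is a computational basis vector and $\ham(x,y)$ is the Hamming distance. Sums and differences of bit strings are taken in $\mathbb Z^n$. The letter $\mW$ always denotes a Pauli matrix in $\{I,X,Y,Z\}^{\otimes n}$, and its weight is its number of nonidentity factors. All implied constants and thresholds for ``large $n$'' are universal.

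\section{Preliminary}

\paragraph{Pauli basis measurement}
A setting $S\in\{X,Y,Z\}^n$ defines a product eigenbasis $\{\bm\psi_{S,x}\}_{x\in\{0,1\}^n}$. Put $\calM_S(\bm A)=(\bm\psi_{S,x}\h\bm A\bm\psi_{S,x})_x$, so that $\calM_S(\vrho)$ is the outcome distribution of a state $\vrho$. We say that $S$ \emph{covers} $\mW$ if they agree wherever $\mW$ is not the identity. The numbers $\ip{\mW}{\bm A}$ for the $D$ covered matrices form the Walsh--Hadamard transform of $\calM_S(\bm A)$. Hence
\begin{equation}\label{eq:parseval}
D\|\calM_S(\bm A)\|_2^2=\sum_{\mW\text{ covered}}|\ip{\mW}{\bm A}|^2,
\qquad
\|\calM_S(\bm A)\|_1\ge\max_{\mW\text{ covered}}|\ip{\mW}{\bm A}|.
\end{equation}

\paragraph{Random settings}
Fix $\theta\in[1/3,1/2]$. A random setting has independent letters, equal to $Z$ with probability $\theta$ and to each of $X,Y$ with probability $(1-\theta)/2$. Uniformly random bases have $\theta=1/3$. The protocol of \cite{Qin} draws a uniform Pauli observable and measures its identity positions in the $Z$ basis, so it has $\theta=1/2$.

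Let $\pi_{\mW}$ be the probability that $\mW$ is covered. It is at least $4^{-w}$ when $\mW$ has weight $w$. Define
\begin{equation}\label{eq:Q}
Q(\bm A)=D\E\|\calM_S(\bm A)\|_2^2=\sum_{\mW}\pi_{\mW}|\ip{\mW}{\bm A}|^2,
\end{equation}
and let $\ip{\cdot}{\cdot}_Q$ be the associated inner product.

\begin{lemma}\label{lem:units}
With $\kappa=(1-\theta)/(1+\theta)$,
\[
\big\langle\,\kb{x}{y},\ \kb{x'}{y'}\,\big\rangle_Q=
\begin{cases}(1+\theta)^n\kappa^{\ham(x,y)+\ham(x,x')},&x-y=x'-y',\\0,&\text{otherwise.}\end{cases}
\]
In particular, $Q(\kb xy)=(1-\theta)^d(1+\theta)^{n-d}$ for $d=\ham(x,y)$.
\end{lemma}
\begin{proof}
Both sides factor over qubits. On one qubit, two diagonal matrix units have inner product $1+\theta$ if they are equal and $1-\theta$ otherwise. Two off-diagonal units give $1-\theta$ if they are equal and $0$ otherwise. A diagonal unit is orthogonal to an off-diagonal one.
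\end{proof}

\section{Spurious Local Minima for Pauli Basis Measurements}

\subsection{Measurement setting and the factorized losses}

\begin{definition}[Measurement setting]
Draw independent random settings $S_1,\dots,S_K$, and measure $M$ copies of $\vrho^\star$ in each. Let $\wh{\bm q}_k\in\mathbb R^D$ be the outcome frequencies of the $k$-th setting. Let $\bm\Pi_1,\dots,\bm\Pi_N$ be the rank-one projectors of the $N=KM$ observed outcomes.
\end{definition}

For $\mU\in\C^{D\times p}$, the least-squares and maximum likelihood losses are
\[
f(\mU)=\frac D{2K}\sum_{k=1}^K\|\calM_{S_k}(\mU\mU\h)-\wh{\bm q}_k\|_2^2,
\qquad
f_{\rm ML}(\mU)=-\frac1N\sum_{i=1}^N\log\ip{\bm\Pi_i}{\mU\mU\h}.
\]
We consider three problems:
\[
\text{(P1)}\ \min_{\mU} f(\mU),\qquad
\text{(P2)}\ \min_{\|\mU\|_F=1}f(\mU),\qquad
\text{(P3)}\ \min_{\|\mU\|_F=1}f_{\rm ML}(\mU).
\]
Write $\vrho^\star=\mU^\star(\mU^\star)\h$ with $\mU^\star\in\C^{D\times p}$, and $\mD=\mU\mU\h-\vrho^\star$. Let $\wh\pi_{\mW}$ be the fraction of the settings that cover $\mW$. By \eqref{eq:parseval},
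\begin{equation}\label{eq:excess}
f(\mU)-f(\mU^\star)=\tfrac12\wh Q(\mD)-\ip{\bm E}{\mD},\qquad
\wh Q(\mD)=\sum_{\mW}\wh\pi_{\mW}|\ip{\mW}{\mD}|^2 .
\end{equation}
Here $\bm E=\frac DN\sum_i(\bm\Pi_i-\E\bm\Pi_i)$, with expectations taken given the settings. Note that $\E\wh Q=Q$ and $\wh Q(\mD)\ge(\tr\mD)^2$. The infinite-data loss is $\bar f(\mU)=\frac12Q(\mD)$, which vanishes only if $\mU\mU\h=\vrho^\star$.

\subsection{A pure state on ten qubits}

Let $e_j\in\{0,1\}^5$, $j\in\mathbb Z_5$, be the strings of weight one. Let $x_j\in\{0,1\}^n$ consist of $e_j$, then $L$ copies of $e_j+e_{j+1}$, then zeros. For $L=1$ and $n=10$, these are the five simultaneous cyclic shifts of $10000\,11000$.

\begin{theorem}\label{thm:pure}
Suppose that $\theta=1/2$, $L=1$ and $n\ge10$, or that $\theta\in[1/3,1/2]$, $L=2$ and $n\ge15$. Let $p=1$ and $\mU^\star=\frac1{\sqrt5}\sum_j|x_j\rangle$. There is $\alpha>0$ with $0.93\le\alpha^2\le1$ such that
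\[
\wh\vu=\frac\alpha{\sqrt5}\sum_{j\in\mathbb Z_5}e^{2\pi ij/5}|x_j\rangle,
\]
which is orthogonal to $\mU^\star$, is a local minimizer of $\bar f$, strict up to a global phase. For each $\epsilon>0$, with probability tending to one as $K\to\infty$ uniformly in $M$, (P1) has a nonglobal local minimizer within $\epsilon$ of $\wh\vu$.
\end{theorem}

The proof is in Appendix \ref{app:pure}. A local minimizer of (P1) is a second-order critical point, so \cite[Theorem 4]{Qin} has no direct analogue for Pauli basis measurements.

\subsection{Global landscape at exponential search rank}\label{sec:main}

We next show that adding columns does not help. In both theorems the state depends on $p$, but not on $K$, $M$ or the data.

\begin{theorem}\label{thm:main}
Let $\theta=1/2$, let $n$ be large, and let $2\le p\le D^{1/32}$. There is a rank-two state $\vrho^\star$, with nonzero eigenvalues in $[1/3,2/3]$, for which the following holds. If $K\ge32nD$ and $KM\ge D^2$, then with probability $1-2^{-\Omega(n)}$ each of (P1) and (P2) has a local minimizer $\wh\mU$ with
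\[
\|\wh\mU\wh\mU\h-\vrho^\star\|_F\ge\tfrac12 .
\]
If also $K\ge D^3$ and $KM\ge D^5$, then with the same probability bound $\wh\mU$ has strictly larger loss than $\mU^\star$.
\end{theorem}

\begin{theorem}\label{thm:general}
Let $\gamma=10^{-5}$, let $n$ be large, and let $2\le p\le D^\gamma$ and $D^{-\gamma}\le\lambda\le1/2$. There is a rank-two state $\vrho^\star$, with smaller nonzero eigenvalue in $[2\lambda/3,\lambda]$, for which the following holds for every $\theta\in[1/3,1/2]$. If $K\ge D^{1/40}$ and $KM\ge D^2$, then with probability $1-2^{-\Omega(n)}$ each of (P1), (P2) and (P3) has a local minimizer $\wh\mU$ with
\begin{equation}\label{eq:err}
\|\wh\mU\wh\mU\h-\vrho^\star\|_F\ge\sqrt2(1-\lambda)-D^{-\gamma}.
\end{equation}
If also $K\ge D^3$ and $KM\ge D^5$, then with the same probability bound $\wh\mU$ has strictly larger loss than $\mU^\star$. The infinite-data loss $\bar f$ also has a local minimizer satisfying \eqref{eq:err}.
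\end{theorem}

Two density matrices are at most $\sqrt2$ apart in Frobenius norm. For $\lambda=D^{-\gamma}$, the target is thus almost pure and the error is almost the largest possible for a physical estimate. The proofs are in Appendices \ref{app:main} and \ref{app:general}. They share the following construction.

\paragraph{A completion problem}
Put $A=2-2/p\in[1,2)$. For $t\in[-1,1]$, take vectors $a_1,\dots,a_p,b_1,b_2$ with $a_i\perp b_1,b_2$ and
\[
\|a_i\|^2=A,\qquad \ip{a_i}{a_j}=A-1+t\quad(i\ne j),\qquad \|b_1\|=\|b_2\|=1,\qquad\ip{b_1}{b_2}=t .
\]
They exist because the Gram matrix of the $a_i$ has eigenvalues
\begin{equation}\label{eq:eig}
1-t\ \ (\text{with multiplicity }p-1)\qquad\text{and}\qquad(p-1)(1+t).
\end{equation}
Set $c_i=a_i+b_1$ and $d_i=a_i-b_2$. Let $\calV$ be the set of these $3p+2$ labels, and let $\mH(t)$ be the Gram matrix of all the vectors. It has rank $2$ at $t=1$, rank $p$ at $t=-1$, and rank $p+2$ in between. Define a graph on $\calV$ with edge set
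\[
\calE=\{a_ib_1,\ a_ib_2,\ c_ia_i,\ c_ib_1,\ d_ia_i,\ d_ib_2:\ i\le p\}\ \cup\ \{c_id_j:\ i\ne j\}.
\]
It has $p^2+5p\le\frac72p^2$ edges and maximum degree $2p$. Call an entry \emph{specified} if it is diagonal or corresponds to an edge. The specified entries of $\mH(t)$ do not depend on $t$. For instance, $\ip{c_i}{d_j}=A-1$ for $i\ne j$.

\begin{lemma}\label{lem:gadget}
Let $0<\tau\le1/2$. Suppose that $\mH\succeq0$ agrees with $\mH(1)$ to within $(\tau/(20p))^2$ in every specified entry, and that $\operatorname{Re}H_{b_1b_2}=-1+\tau$. Then $\operatorname{rank}\mH>p$.
\end{lemma}

\paragraph{Embedding into qubits}
A \emph{layout} is a family of disjoint nonempty sets $C_v\subset\{0,1\}^n$, $v\in\calV$, with some pairs of strings in $C=\bigcup_vC_v$ declared \emph{linked}. It has parameters $(m,\ell)$ if:
\begin{itemize}
\item $|C_v|\le m$ for each $v$;
\item any two strings of $C_v$ are joined by a path of at most $\ell$ links inside $C_v$;
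\item for each edge $uv$, some string of $C_u$ is linked to a string of $C_v$.
\end{itemize}
Let $\mJ$ be the isometry with columns $|C_v|^{-1/2}\sum_{y\in C_v}|y\rangle$. Given $0<\lambda\le1/2$, assign mass $\mu_v=(1-\lambda)/2$ to $b_1$ and $b_2$, and $\mu_v=\lambda/(3p)$ to every other vertex. Let $\bm\Lambda$ be the positive diagonal matrix with $\Lambda_{vv}^2=\mu_v/H(1)_{vv}$. Define the density matrices
\[
\vrho(t)=\mJ\bm\Lambda\mH(t)\bm\Lambda\mJ\h,\qquad \vrho^\star=\vrho(1),\qquad \vrho(-1)=\mU_0\mU_0\h\quad(\mU_0\in\C^{D\times p}).
\]
The difference $\mD_0=\vrho(-1)-\vrho^\star$ is supported on the blocks $C_u\times C_v$ with $u,v$ distinct and nonadjacent.

At $t=1$ all $a_i$ coincide and $b_1=b_2$. In the basis $a_1/\sqrt A,\ b_1$, the two columns of the factor of $\vrho^\star$ are orthogonal, since the contributions of $c_i$ and $d_i$ cancel. The smaller nonzero eigenvalue of $\vrho^\star$ is therefore
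\begin{equation}\label{eq:spec}
\frac\lambda3+\frac{2\lambda}3\cdot\frac A{A+1}\in\Big[\frac{2\lambda}3,\frac{7\lambda}9\Big].
\end{equation}

\paragraph{The trap and its wall}
For any $\mU\in\C^{D\times p}$, put
\[
\mH[\mU]=\bm\Lambda^{-1}\mJ\h\mU\mU\h\mJ\bm\Lambda^{-1},\qquad t(\mU)=\operatorname{Re}H[\mU]_{b_1b_2}.
\]
Then $t(\mU^\star)=1$ and $t(\mU_0)=-1$. Given $0<\tau\le1/2$, let the \emph{trap} $\calT$ be the set of feasible $\mU$ with $t(\mU)\le-1+\tau$. Its \emph{wall} is the subset where equality holds. The entries $(b_1,b_2)$ and $(b_2,b_1)$ of $\mJ\h\mD\mJ$ show that
\begin{equation}\label{eq:far}
\|\mD\|_F\ge\sqrt2(1-\lambda)(1-\tau/2)\ge\tfrac12\qquad\text{for all }\mU\in\calT.
\end{equation}

\begin{lemma}\label{lem:wall}
For a layout with parameters $(m,\ell)$ and any $\mU$ on the wall, there are equal or linked strings $y,y'\in C$ with $|\Delta_{yy'}|\gtrsim\lambda\tau^4/(\ell^2mp^5)$.
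\end{lemma}

Lemmas \ref{lem:gadget} and \ref{lem:wall} are proved in Appendix \ref{app:lemmas}. Each loss attains its minimum over the closed set $\calT$, because $f$ and $\bar f$ are continuous and coercive, and $f_{\rm ML}$ is lower semicontinuous on the compact sphere. If some point of $\calT$ has smaller loss than every point of the wall, this minimum is attained where $t(\mU)<-1+\tau$. It is then a local minimizer of the whole problem, and it satisfies \eqref{eq:far}. It remains to find layouts in which nonadjacent vertices are far apart, so that $\mD_0$ is nearly invisible, while linked entries stay visible.

\section{A Search Rank That Suffices}

For uniformly random bases, a power of $D$ strictly below one is enough.

\begin{theorem}\label{thm:upper}
Let $\theta=1/3$, let $\vrho^\star$ have rank $r$, and let $r+3\sqrt{r3^n}\le p\le D$. Every $\mU\in\C^{D\times p}$ at which $\bar f$ has zero gradient and PSD Hessian satisfies $\mU\mU\h=\vrho^\star$.
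\end{theorem}

The proof is in Appendix \ref{app:upper}. Together with Theorem \ref{thm:general}, it gives the following.

\begin{corollary}
Let $\theta=1/3$. Let $p^\star$ be the least integer such that $\bar f$ has no nonglobal local minimizer for any rank-two state and any search rank in $[p^\star,D]$. For large $n$,
\[
D^\gamma\le p^\star\le2+3\sqrt{2\cdot3^n}=O(D^{0.793}).
\]
\end{corollary}

\section{Conclusion}

The landscape guarantee for Pauli observables does not carry over to Pauli basis measurements. For rank-two states, any guarantee that covers all states and all local minima needs $2^{\Omega(n)}$ columns, however large $K$ and $M$ are. A theory of the allocation trade-off for Pauli basis data at small search rank must therefore restrict the states, change the loss, or use a suitable initialization. Our examples do not rule out these routes, and they do not show that a random initialization is trapped. We have not determined the exponent of $p^\star$, and Theorems \ref{thm:main} and \ref{thm:general} require very large $n$. For exactly pure states we prove failure only at $p=1$, and it is open whether a few extra columns suffice for them.

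\appendix

\section{Proof of Theorem \ref{thm:pure}}\label{app:pure}

Put $w_{jk}=\kappa^{\ham(x_j,x_k)}$. It equals $w_1=\kappa^{2+2L}$ if $j-k=\pm1$ and $w_2=\kappa^{2+4L}$ if $j-k=\pm2$. Under either hypothesis,
\[
w_1\le\tfrac1{64},\qquad w_2\le\tfrac19w_1,\qquad \sigma:=2w_1+2w_2\le\tfrac{20}9w_1<0.035 .
\]
Write $[\cdot,\cdot]=(1+\theta)^{-n}\ip\cdot\cdot_Q$ and $\bm\phi=\sum_j|x_j\rangle$. By homogeneity it suffices to study $F(\vu)=[\mD,\mD]$ with $\mD=\vu\vu\h-\bm\phi\bm\phi\h$.

\paragraph{Directions in the span of the $|x_j\rangle$}
The differences $x_j-x_k$, $j\ne k$, are distinct. For $\vu=\sum_jr_je^{i\vartheta_j}|x_j\rangle$, Lemma \ref{lem:units} therefore gives
\[
F=\sum_j(r_j^2-1)^2+\sum_{j\ne k}w_{jk}\big(2r_j^2r_k^2-r_j^2-r_k^2+2-2r_jr_k\cos(\vartheta_j-\vartheta_k)\big),
\]
where pairs are ordered. Let $\varphi_{jk}=2\pi(j-k)/5$ and $\sigma'=\sum_{k\ne0}w_{0k}\cos\varphi_{0k}$. All partial derivatives vanish at $\vartheta_j=2\pi j/5$, $r_j=\alpha$, where
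\[
\alpha^2=\frac{1+\sigma+\sigma'}{1+2\sigma}\in[0.93,1].
\]
Substitute $r_j=\alpha(1+s_j)$ and $\vartheta_j=2\pi j/5+t_j$, and fix the global phase by $\sum_jt_j=0$. The second-order term of $F$, divided by $\alpha^2$, is the sum of
\begin{align*}
T_1&=(6\alpha^2-2)\|\bm s\|^2+\sum_{j\ne k}w_{jk}\big((2\alpha^2-1)(s_j^2+s_k^2)+(8\alpha^2-2\cos\varphi_{jk})s_js_k\big),\\
T_2&=\sum_{j\ne k}w_{jk}\cos\varphi_{jk}\,(t_j-t_k)^2,\\
T_3&=2\sum_{j\ne k}w_{jk}\sin\varphi_{jk}\,(s_j+s_k)(t_j-t_k).
\end{align*}
First, $T_1\ge(6\alpha^2-2-10\sigma)\|\bm s\|^2\ge3.2\|\bm s\|^2$. Next, $T_2$ is circulant, and its eigenvalue at frequency $l$ is
\[
4\sum_{d=1}^2w_d\cos\frac{2\pi d}5\Big(1-\cos\frac{2\pi dl}5\Big).
\]
This is at least $0.854w_1-5.855w_2$ for $l=\pm1$, and equals $\sqrt5(w_1-w_2)$ for $l=\pm2$. Hence $T_2\ge0.2w_1\|\bm t\|^2$. Finally, the matrix $\bm B=(w_{jk}\sin\varphi_{jk})$ is antisymmetric with zero row sums and $\|\bm B\|\le\sigma$. So $|T_3|=4|\bm t^\top\bm B\bm s|\le9w_1\|\bm s\|\|\bm t\|$. Since $81w_1^2<4\cdot3.2\cdot0.2\,w_1$, the form $T_1+T_2+T_3$ is positive definite.

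\paragraph{Directions orthogonal to the span}
Let $\vv$ vanish at every $x_j$. If $x_j-x_k+x_l$ is a bit string, its first five coordinates force $k\in\{j,l\}$, so it is one of the five strings. By Lemma \ref{lem:units}, $F(\vu+\vv)$ then has no term linear in $\vv$, for any $\vu$ in the span. Thus the point $\vu$ found above is critical in $\C^D$, and its Hessian has no mixed block.

By \eqref{eq:Q}, $[\vv\vu\h,\vv\vu\h]=[\vu\vu\h,\vv\vv\h]$. Half of the term quadratic in $\vv$ is therefore
\begin{equation}\label{eq:off}
[2\vu\vu\h-\bm\phi\bm\phi\h,\vv\vv\h]+\operatorname{Re}[\vu\vv\h,\vv\vu\h].
\end{equation}
Let $V_j=\sum_y\kappa^{\ham(y,x_j)}|v_y|^2$ and $V=\sum_jV_j$. In the first term, the diagonal of $2\vu\vu\h-\bm\phi\bm\phi\h$ contributes $(2\alpha^2-1)V\ge0.86V$. Its other entries have modulus at most $3$, and Lemma \ref{lem:units} gives
\[
\big|[\,\kb{x_j}{x_k},\vv\vv\h]\big|\le w_{jk}(V_j+V_k)/2 .
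\]
They contribute at most $3\sigma V\le0.11V$ in absolute value.

The second term of \eqref{eq:off} has modulus at most $\sum_{j,k}w_{jk}\sum_{y+y'=x_j+x_k}|v_y||v_{y'}|$. The terms with $j=k$ vanish. In the others, $\ham(y,x_j)+\ham(y,x_k)=\ham(x_j,x_k)$, and so
\[
w_{jk}\le\sqrt{w_{jk}}\,\big(\kappa^{\ham(y,x_j)}+\kappa^{\ham(y,x_k)}\big)/2 .
\]
The same holds for $y'$. Using $2|v_y||v_{y'}|\le|v_y|^2+|v_{y'}|^2$, we bound the second term by $(2\sqrt{w_1}+2\sqrt{w_2})V\le V/3$. Thus \eqref{eq:off} is at least $0.4V$, which is positive for $\vv\ne0$. This proves the claim about $\bar f$.

\paragraph{Finite data}
As $K\to\infty$, we have $\wh\pi_{\mW}\to\pi_{\mW}$ in probability and $\E\|\bm E\|_F^2\le D^2/K\to0$. By \eqref{eq:excess}, $f-f(\mU^\star)\to\bar f$ in probability, uniformly on bounded sets. Take a small closed tube around the circle $\{e^{i\vartheta}\wh\vu\}$. On this tube $\bar f$ is bounded away from zero, and on its boundary $\bar f$ exceeds $\bar f(\wh\vu)$ by a fixed amount. With probability tending to one, the minimizer of $f$ over the tube is therefore interior and has larger loss than $\mU^\star$. A change of global phase brings it close to $\wh\vu$. \qed

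\section{Proofs of Lemmas \ref{lem:gadget} and \ref{lem:wall}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:gadget}]
Let $\epsilon=(\tau/(20p))^2$. Write $\mH$ as the Gram matrix of vectors, again called $a_i,b_j,c_i,d_i$. They have norm at most $2$. All entries among $a_i,b_1,c_i$ are specified, as are those among $a_i,b_2,d_i$. Hence
\[
\|c_i-a_i-b_1\|^2\le9\epsilon,\qquad\|d_i-a_i+b_2\|^2\le9\epsilon .
\]
For $i\ne j$ it follows that $|\ip{a_i+b_1}{a_j-b_2}-\ip{c_i}{d_j}|\le12\sqrt\epsilon+9\epsilon$. The entries $c_id_j$, $a_ib_2$ and $b_1a_j$ are specified, so
\[
|\ip{a_i}{a_j}-\ip{b_1}{b_2}-(A-1)|\le12\sqrt\epsilon+12\epsilon\le13\sqrt\epsilon .
\]
Exchange $i$ and $j$, conjugate, and average. This gives the same bound with $\ip{b_1}{b_2}$ replaced by its real part $-1+\tau$. The Gram matrix of $a_1,\dots,a_p,b_1$ is therefore within $13(p+1)\sqrt\epsilon<\tau$, in spectral norm, of the corresponding submatrix of $\mH(-1+\tau)$. By \eqref{eq:eig}, all eigenvalues of that submatrix are at least $\tau$. So these $p+1$ vectors are linearly independent.
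\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wall}]
Put $\beta_v=\Lambda_{vv}/\sqrt{|C_v|}$. Then $\rho^\star_{yy'}=\beta_u\beta_vH(1)_{uv}$ for $y\in C_u$ and $y'\in C_v$. Since $H(1)_{vv}\le3$, we have $\beta_v^2\ge\lambda/(9pm)$. Let $\delta=(\tau/(20p))^2/(9\ell)$, and suppose that $|\Delta_{yy'}|\le\delta^2\lambda/(9pm)$ for all equal or linked $y,y'\in C$.

For $y\in C_v$, let $\bm h_y$ be row $y$ of $\mU$ divided by $\beta_v$. For equal or linked $y\in C_u$ and $y'\in C_v$, we get $|\bm h_y\bm h_{y'}\h-H(1)_{uv}|\le\delta^2$. Hence $\|\bm h_y\|\le2$, and $\|\bm h_y-\bm h_{y'}\|\le2\delta$ along each link inside a set $C_v$. The average $\bar{\bm h}_v$ of the $\bm h_y$ over $C_v$ is thus within $2\ell\delta$ of each of them.

Now $H[\mU]_{uv}=\bar{\bm h}_u\bar{\bm h}_v\h$. Every specified entry of $\mH[\mU]$ is therefore within $\delta^2+8\ell\delta\le(\tau/(20p))^2$ of that of $\mH(1)$. Since $\mH[\mU]$ has rank at most $p$, this contradicts Lemma \ref{lem:gadget}.
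\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Take $\lambda=\tau=1/2$. The claim about the eigenvalues follows from \eqref{eq:spec}.

\paragraph{The layout}
Draw independent uniform strings $z_v,z_e\in\{0,1\}^{n-1}$ for all vertices and edges. For each edge $e$, give its two endpoints different tags in $\{0,1\}$. For $v\in e$ and $0\le j\le n-1$, let $y(e,v,j)$ consist of the first $j$ bits of $z_e$, the last $n-1-j$ bits of $z_v$, and the tag of $v$ in $e$. Let $C_v$ be the set of all $y(e,v,j)$, and link strings at Hamming distance one. There are $2n|\calE|\le7np^2$ triples $(e,v,j)$.

Consider $y(e,u,j)$ and $y(e',v,j')$ with $u\ne v$. If $e=e'$, their tags differ. Otherwise their first $n-1$ bits are independent and uniform. By a union bound, with probability $1-o(1)$ the sets $C_v$ are disjoint and the $z_e$ are distinct. In that case $|C_v|\ge\deg v$, and we have a layout with parameters $(2np,2n)$. Indeed, every string of $C_v$ is at most $n-1$ links from $z_v$ followed by a tag. For $e=uv$, the strings $y(e,u,n-1)$ and $y(e,v,n-1)$ are linked.

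Put $\omega_v=\sqrt{\mu_v/\deg v}$. Let $\Xi$ be the sum of $\omega_u\omega_v\,Q(\kb y{y'})^{1/2}$ over all pairs of triples with $u,v$ distinct and nonadjacent, where $y=y(e,u,j)$ and $y'=y(e',v,j')$. Such a pair has $e\ne e'$, so Lemma \ref{lem:units} gives
\[
\E\, Q(\kb y{y'})^{1/2}\le\sqrt{\tfrac32}\,\bigg(\frac{\sqrt{1/2}+\sqrt{3/2}}2\bigg)^{n-1}\lesssim2^{-n/20}.
\]
The last step uses $(2+\sqrt3)/4<2^{-1/10}$. By Cauchy--Schwarz, the sum of $\omega_v$ over all triples is $n\sum_v\sqrt{\mu_v\deg v}\le n\sqrt{2|\calE|}$. Hence $\E\Xi\lesssim n^2p^22^{-n/20}$.

Fix a choice of the strings that gives a layout as above and has $\Xi\le2\E\Xi$. The entries of $\vrho(\pm1)$ in $C_u\times C_v$ have modulus at most $\omega_u\omega_v$. The triangle inequality for $Q^{1/2}$ yields
\[
Q(\mD_0)\le4\Xi^2\lesssim n^4p^42^{-n/10}\le n^42^{n/40}.
\]

\paragraph{The loss on the wall}
The following three events hold with probability $1-2^{-\Omega(n)}$.
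\begin{itemize}
\item $\wh Q(\mD_0)\le2^{0.03n}$, by Markov's inequality.
\item $\wh\pi_{\mW}\ge\pi_{\mW}/2$ whenever $\mW$ has at most one factor in $\{X,Y\}$, by Lemma \ref{lem:cover} with $\pi_0=1/(2D)$.
\item The conclusion of Lemma \ref{lem:noise}, which applies because $|C|\le7np^2$.
\end{itemize}
Let $d=\ham(y,y')\le1$. Expand $\Delta_{yy'}=D^{-1}\sum_{\mW}\ip\mW\mD W_{yy'}$. Only matrices with exactly $d$ factors in $\{X,Y\}$ contribute, so Cauchy--Schwarz gives
\[
|\Delta_{yy'}|^2\le\frac{2\wh Q(\mD)}{D^2}\sum_{\mW}\frac{|W_{yy'}|^2}{\pi_{\mW}}
=\frac{2\cdot3^{n-d}\,8^d}{4^n}\,\wh Q(\mD)\le6\Big(\frac34\Big)^n\wh Q(\mD).
\]
On the wall, Lemma \ref{lem:wall} provides such a pair with $|\Delta_{yy'}|\gtrsim n^{-3}p^{-6}$. Since $\log_2(4/3)>0.415$ and $p^{12}\le2^{0.375n}$, every point of the wall has
\[
\wh Q(\mD)\gtrsim n^{-6}2^{0.04n}.
\]
By Lemma \ref{lem:noise}, $f(\mU_0)$ is smaller than the loss at every point of the wall for large $n$. As $\|\mU_0\|_F=1$, the argument at the end of Section \ref{sec:main} applies to both (P1) and (P2).

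\paragraph{The minimizer is not global}
Let $K\ge D^3$ and $N\ge D^5$. By Lemma \ref{lem:cover} with $\pi_0=D^{-2}$, all $\wh\pi_{\mW}$ are at least $1/(2D^2)$ with probability $1-2^{-\Omega(n)}$. Since $\sum_{\mW}|\ip\mW\mD|^2=D\|\mD\|_F^2$, \eqref{eq:far} gives $\wh Q(\mD)\ge1/(8D)$ throughout $\calT$. Lemma \ref{lem:noise} then gives $f(\mU)-f(\mU^\star)\ge1/(32D)-3D^{-3/2}>0$ on $\calT$. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Here we need a layout whose linked entries are determined by Pauli matrices of low weight. Put $L=\lfloor n/200\rfloor$, $R=D^\gamma\le2^{(L+1)/500}$ and $\tau=1/R$. The eigenvalue claim follows from \eqref{eq:spec}, and \eqref{eq:far} implies \eqref{eq:err} on $\calT$.

\paragraph{The layout}
By Hoeffding's inequality, a Hamming ball of radius $0.45L$ contains at most a fraction $e^{-L/200}$ of $\{0,1\}^L$. For large $n$ we have $|\calV|+|\calE|\le6R^2<e^{L/200}$. We can therefore greedily identify the vertices and edges with words in $\{0,1\}^L$ at pairwise distance at least $0.45L$.

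Divide the qubits into $200$ blocks of length $L$ and fewer than $200$ padding qubits, which are set to $0$. With exponents denoting repeated blocks, let
\[
C_v=\{e^jv^{200-j}:\ e\ni v,\ 0\le j\le199\}.
\]
Link the strings with the same $e,v$ and consecutive $j$. For $e=uv$, also link $e^{199}u$ with $e^{199}v$. The last block identifies $v$, so this is a layout with parameters $(400p,400)$. Its size is $s=|C|\le1400R^2$. If $u,v$ are distinct and nonadjacent, strings of $C_u$ and $C_v$ differ in every block, so their distance is at least $90L$.

\paragraph{The wall is visible at low weight}
Let $\eta=2^{-L/2}$. We claim that each $\mU$ on the wall has
\begin{equation}\label{eq:low}
|\ip\mW\mD|>\eta\qquad\text{for some $\mW$ of weight at most }2L .
\end{equation}
Suppose not. The Pauli coefficients of a matrix unit have moduli summing to one. Hence $|\ip{\bm O}\mD|\le\eta$ whenever $\bm O$ is a matrix unit on at most $2L$ qubits, tensored with the identity. Also $|\tr\mD|\le\eta$, so $\|\mU\|_F^2\le2$.

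Call a pattern on two given consecutive blocks \emph{legal} if some string of $C$ shows it there. Legal patterns have the form $(v,v)$, $(e,v)$ with $v\in e$, or $(e,e)$, and the last form is not legal on the final two blocks. Reading from right to left, we see that a string with zero padding and only legal patterns belongs to $C$.

At each position, the projector onto illegal patterns is the identity minus at most $s$ operators $\bm O$. It has expectation zero in $\vrho^\star$, and hence at most $(s+1)\eta$ in $\mU\mU\h$. Likewise, nonzero padding has expectation at most $2\eta$. Let $\mU'$ be $\mU$ with the rows outside $C$ set to zero. Then
\[
\|\mU-\mU'\|_F^2\le400s\eta,\qquad\|\mU\mU\h-\mU'(\mU')\h\|_1\le60\sqrt{s\eta}.
\]

For $j\ge1$, the string $e^jv^{200-j}$ is the only member of $C$ showing $(e,v)$ on blocks $j,j+1$. The string $v^{200}$ is the only one showing $(v,v)$ on blocks $1,2$. So for equal or linked $y,y'$, there are two consecutive blocks outside which they agree and on which one of them is unique in $C$. The matrix unit $\bm O$ formed from their patterns on those blocks compresses to $\kb y{y'}$ on the span of $C$. It follows that
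\[
|\Delta_{yy'}|\le\eta+60\sqrt{s\eta}\lesssim R\,2^{-L/4}.
\]
Lemma \ref{lem:wall} gives a pair with $|\Delta_{yy'}|\gtrsim R^{-11}$. Since $R^{12}2^{-L/4}\to0$, this is a contradiction, and \eqref{eq:low} holds.

We have $K\ge D^{1/40}\ge2^{5L}$. Lemma \ref{lem:cover} with $\pi_0=2^{-4L}$ shows that, with probability $1-2^{-\Omega(n)}$, every point of the wall satisfies
\begin{equation}\label{eq:gap}
\max_{\mW}\ \wh\pi_{\mW}|\ip\mW\mD|^2\ge g:=2^{-5L-1}.
\end{equation}

\paragraph{The difference $\mD_0$ is nearly invisible}
The matrix $\mD_0$ has at most $s^2$ nonzero entries. Each has modulus at most $2$ and joins strings at distance at least $90L$. The function $(1-\theta)^{0.45}(1+\theta)^{0.55}$ decreases on $[1/3,1/2]$ and is below $2^{-1/30}$ at $\theta=1/3$. By Lemma \ref{lem:units},
\[
Q(\mD_0)\lesssim s^4\,2^{-200L/30}\lesssim2^{-6.5L}.
\]
Let $\nu$ be the fraction of settings with $\calM_{S_k}(\mD_0)\ne0$. We have $\calM_S(\kb y{y'})=0$ unless $S$ avoids $Z$ wherever $y$ and $y'$ differ. Hence $\E\nu\le s^2(2/3)^{90L}$. By Markov's inequality, with probability $1-2^{-\Omega(n)}$,
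\begin{equation}\label{eq:hidden}
\wh Q(\mD_0)\le2^{-6L},\qquad\nu\le2^{-6L}.
\end{equation}

\paragraph{Least squares}
Lemma \ref{lem:noise} applies with $\epsilon_N\le2^{-6L}$. By \eqref{eq:gap} and \eqref{eq:hidden}, $f-f(\mU^\star)$ is at least $g/4-3\cdot2^{-6L}$ on the wall and at most $4\cdot2^{-6L}$ at $\mU_0$. For large $n$ this gives the local minimizers of (P1) and (P2). The same comparison, with $\pi_{\mW}$ in place of $\wh\pi_{\mW}$ and no noise term, applies to $\bar f$.

\paragraph{Maximum likelihood}
We have $Ng\ge\frac12D^{2-1/40}$, which is exponentially larger than $nDp$. By Lemma \ref{lem:ml}, $f_{\rm ML}-f_{\rm ML}(\mU^\star)\ge g/16$ on the wall with probability $1-2^{-\Omega(n)}$.

The point $\mU_0$ might give probability zero to an observed outcome, so we perturb it. For $\epsilon=2^{-6L}$ and $|\zeta|=1$, let $\mU_\zeta$ be $\mU_0+\epsilon\zeta\mU^\star$ normalized to unit Frobenius norm. Then $t(\mU_\zeta)=-1+O(\epsilon)$, so $\mU_\zeta\in\calT$. For vectors $\bm a,\bm b$ and uniform $\zeta$,
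\[
\E_\zeta\log\|\bm a+\zeta\bm b\|\ge\log\max(\|\bm a\|,\|\bm b\|).
\]
To see this, project onto the direction of $\bm a$ or of $\bm b$ and use Jensen's formula. Apply the inequality to $\bm a=\bm\psi\h\mU_0$ and $\bm b=\epsilon\bm\psi\h\mU^\star$ for each observed basis vector $\bm\psi$. In a setting with $\calM_{S_k}(\mD_0)=0$ we have $\|\bm\psi\h\mU_0\|=\|\bm\psi\h\mU^\star\|$, and we use the bound $\|\bm a\|$. In the other settings we use $\|\bm b\|$. This gives
\[
\E_\zeta f_{\rm ML}(\mU_\zeta)-f_{\rm ML}(\mU^\star)\le2\log(1+\epsilon)+2\nu\log(1/\epsilon)\le(2+12L)2^{-6L}<g/16 .
\]
Some $\mU_\zeta$ thus has smaller loss than every point of the wall, which settles (P3).

\paragraph{The minimizers are not global}
Let $K\ge D^3$ and $N\ge D^5$. For (P1) and (P2), the last paragraph of Appendix \ref{app:main} applies unchanged. On the event used there, \eqref{eq:far} also gives $\max_{\mW}\wh\pi_{\mW}|\ip\mW\mD|^2\ge1/(8D^3)$ throughout $\calT$. Since $N/D^3\ge D^2$ is exponentially larger than $nDp$, Lemma \ref{lem:ml} gives $f_{\rm ML}>f_{\rm ML}(\mU^\star)$ on $\calT$ with probability $1-2^{-\Omega(n)}$. \qed

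\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\mathcal D=\E\calM_S^*\calM_S$. This map is self-adjoint, preserves the PSD order, and fixes the identity. Put $\bm G=\mathcal D(\mD)$ and $F=\ip\mD{\bm G}=2\bar f(\mU)/D$. Since $\pi_{\mW}\ge3^{-n}$ and $\pi_{\bm I}=1$,
\[
\|\mD\|_F^2\le3^nF,\qquad(\tr\mD)^2\le2^nF .
\]
Split $\mD=\mD_+-\mD_-$ into its positive and negative parts. As $\mD_-$ has rank at most $r$,
\begin{equation}\label{eq:parts}
\tr\mD_-\le\sqrt{r3^nF},\qquad\tr\mD_+\le2\sqrt{r3^nF}.
\end{equation}

The first-order condition is $\bm G\mU=0$. Apply the second-order condition in the directions $\vv\bm a\h$ and $i\vv\bm a\h$, where $\|\bm a\|=1$, and add the two inequalities. The cross terms cancel, and we obtain $\bm G+\mathcal D(\mU\bm a\bm a\h\mU\h)\succeq0$.

Choose positive integers $j,k$ with $j+k=p-r+1$ and $jk\ge(p-r)^2/4$. Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $\mU\mU\h$. Average the last matrix inequality over the right singular vectors $\bm a$ of the $k$ smallest singular values of $\mU$. Since $p-k+1=r+j$, this gives $\bm G\succeq-(\xi_{r+j}/k)\bm I$. By Weyl's inequality, $\xi_{r+j}$ is at most the $j$-th largest eigenvalue of $\mD$, and so at most $(\tr\mD_+)/j$.

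Let $\bm P$ project onto the kernel of $\mU\h$. Then $\bm G=\bm P\bm G\bm P$ and $\tr(\bm P\vrho^\star)=-\tr(\bm P\mD)\le\tr\mD_-$. By \eqref{eq:parts},
\[
F=-\ip{\bm G}{\bm P\vrho^\star\bm P}\le\frac{\tr\mD_+\,\tr\mD_-}{jk}\le\frac{8r3^n}{(p-r)^2}F\le\frac89F .
\]
Hence $F=0$ and $\mD=0$. \qed

\section{Auxiliary Materials}

\begin{lemma}\label{lem:cover}
With probability at least $1-4^ne^{-K\pi_0/8}$, every $\mW$ with $\pi_{\mW}\ge\pi_0$ has $\wh\pi_{\mW}\ge\pi_{\mW}/2$.
\end{lemma}
\begin{proof}
Each $K\wh\pi_{\mW}$ is binomial. Apply the multiplicative Chernoff bound and a union bound.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $n$ be large and $N\ge D^2$, and let $\vrho^\star$ be supported on $s\le7n2^{n/16}$ computational basis strings. Put $\epsilon_N=2^{-n/7}D/\sqrt N$. With probability $1-2^{-\Omega(n)}$, every $\mU$ satisfies
\[
\tfrac14\wh Q(\mD)-3\epsilon_N\le f(\mU)-f(\mU^\star)\le\wh Q(\mD)+3\epsilon_N .
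\]
\end{lemma}
\begin{proof}
If a setting has $j$ letters in $\{X,Y\}$, each of its outcomes has probability at most $s2^{-j}$. The mean of this bound is $s((1+\theta)/2)^n\le7n\cdot0.79^n$. By Markov's inequality, with probability $1-2^{-\Omega(n)}$ the settings satisfy $\sum_i\|\E\bm\Pi_i\|\le0.8^nN$. Condition on such settings.

We use the matrix Bernstein inequality \cite[Theorem 6.6.1]{Tropp}. For independent centered Hermitian $D\times D$ matrices with $\|\bm Z_i\|\le1$ and $\|\sum_i\E\bm Z_i^2\|\le v$, it gives
\[
\mathbb P\Big(\Big\|\sum_i\bm Z_i\Big\|\ge x\Big)\le2D\exp\Big(-\frac{x^2}{2v+2x/3}\Big).
\]
Take $\bm Z_i=\bm\Pi_i-\E\bm\Pi_i$, $v=0.8^nN$ and $x=2^{-n/7}\sqrt N$. Then $\|\bm E\|\le\epsilon_N\le1$, except with probability at most $2D\exp(-1.02^n/3)$. Finally, $\|\mD\|_1\le2+\tr\mD\le2+\wh Q(\mD)^{1/2}$. Hence $|\ip{\bm E}\mD|\le\frac14\wh Q(\mD)+3\epsilon_N$, and the claim follows from \eqref{eq:excess}.
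\end{proof}

\begin{lemma}\label{lem:ml}
Fix the settings and $0<g\le1$. Let $\mathcal S\subset\C^{D\times p}$ be a set of matrices of unit Frobenius norm, each with $\max_{\mW}\wh\pi_{\mW}|\ip\mW\mD|^2\ge g$. Then $f_{\rm ML}-f_{\rm ML}(\mU^\star)\ge g/16$ on all of $\mathcal S$, with probability at least
\[
1-\exp\big(2Dp\log(1536D/g^2)-Ng/32\big).
\]
\end{lemma}
\begin{proof}
Let $\epsilon=g^2/(512D)$, and take an $\epsilon$-net in $\mathcal S$ with at most $(3/\epsilon)^{2Dp}$ points. For a net point $\mU'$, put
\[
\bm X=\mU'(\mU')\h+2\epsilon\bm I,\qquad T=\frac1N\sum_i\log\frac{\ip{\bm\Pi_i}{\vrho^\star}}{\ip{\bm\Pi_i}{\bm X}} .
\]
Every $\mU\in\mathcal S$ within $\epsilon$ of $\mU'$ has $\mU\mU\h\preceq\bm X$, so $f_{\rm ML}(\mU)-f_{\rm ML}(\mU^\star)\ge T$.

For probability vectors $\bm q,\bm q'\in\mathbb R^D$, the standard bound on the Hellinger affinity gives
\[
\sum_x\sqrt{q_x(q_x'+2\epsilon)}\le1-\tfrac18\|\bm q-\bm q'\|_1^2+\sqrt{2\epsilon D}.
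\]
Apply this in each setting to the outcome distributions of $\vrho^\star$ and $\mU'(\mU')\h$. By \eqref{eq:parseval}, the average of $\|\bm q-\bm q'\|_1^2$ over the settings is at least $g$. Also $\sqrt{2\epsilon D}=g/16$. By independence of the shots, $\E e^{-NT/2}\le e^{-Ng/16}$. Markov's inequality gives $\mathbb P(T\le g/16)\le e^{-Ng/32}$, and a union bound over the net finishes the proof.
\end{proof}

\end{document}
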